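# A Short Proof of the Chi-Square Approximation for Partial Penalized Tobit Tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jacobson and Zou (2025) showed that partial penalized Wald, score and likelihood ratio statistics for high-dimensional Tobit regression, evaluated at suitable local solutions, are approximately noncentral chi-square under local alternatives. We give a short, self-contained proof of this theorem and of the estimation theorem on which it rests. In standardized coordinates, a single inequality shows that both estimators are nearly projections of the score. The square root of each statistic is then nearly the distance from the score to the null hypothesis, and Lindeberg's replacement method gives the distribution of that distance. We assume a fixed design with bounded entries and bounded linear predictors, a well-conditioned information matrix, the usual tuning and minimum signal conditions, and $k^3=o(n)$, where $k$ counts the tested or nonzero parameters. All of our assumptions follow from the original ones, several of which are not needed.

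*Key words and phrases:* censored regression, folded-concave penalty, Lindeberg method, linear hypothesis, Wilks' theorem.

## 1. Introduction

Measurements taken near a detection limit are often left-censored, and in genomic studies they may come with more predictors than observations. The Tobit model (Tobin, 1958) accounts for the censoring and a sparsity penalty accounts for the dimension. The penalty, however, distorts the coefficients one wishes to test. Partial penalization avoids this by leaving those coefficients unpenalized.

Shi et al. (2019) developed partial penalized tests of general linear hypotheses for generalized linear models. Jacobson and Zou (2025) carried them over to the Tobit model, and Zhou and Zou (2024) to a transformation model. For generalized linear models, Jacobson (2024) obtained guarantees for the solutions computed by local linear approximation. Ham, Yu and Jacobson (2026) studied online Wald and score tests for M-estimators, including Tobit estimators, with identically distributed observations and penalties that are eventually flat.

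The established argument, due to Shi et al. (2019), has many stages. One proves a rate of convergence on the true support, checks first- and second-order conditions for a local minimum, and expands the estimating equations with a Lagrange multiplier. One then compares each statistic with a quadratic form and applies a multivariate Berry–Esseen bound. The Tobit model adds a random Hessian and a scale parameter that cannot be separated from the coefficients. The original Tobit proofs are in an online supplement that we have not consulted. Our comparisons are with this general scheme and with the hypotheses in the main text of Jacobson and Zou (2025).

Our aim is to prove their main result, Theorem 2, together with their Theorem 1, by a more direct route. Four observations shorten the work.

1. The Hessian is a positively weighted sum of rank-one matrices. Controlling it uniformly needs only a scalar bound on the weights and a variance calculation.
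2. One first-order inequality locates both estimators and gives their rates and expansions at once. No preliminary consistency argument, multiplier or second-order condition is needed.
3. Cauchy–Schwarz transfers the Hessian bound to the inactive coordinates. No separate condition linking active and inactive predictors is needed.
4. On the square-root scale, all three statistics equal one Lipschitz function of the score, up to $o_p(1)$. A third-order Taylor expansion then replaces the Berry–Esseen bound.

These devices have precedents, and our contribution is their combination. Viewing a likelihood ratio statistic as a squared distance goes back to Chernoff (1954), and square-root Wilks expansions in growing dimension appear in Spokoiny (2017). Multiplicative comparison of Hessians is the idea behind self-concordant analysis (Bach, 2010). Our first-order inequality is the usual stability estimate for variational inequalities. Minimizing on the true support and then extending follows Fan and Lv (2011), and the conditional expectation form of the score is the generalized residual of Gourieroux et al. (1987). Our Lemma 2, proved by the method of Lindeberg (1922), is a qualitative form of known normal approximations on balls; see Raič (2019) and Fang and Koike (2020) for quantitative results. We use no theorem from these papers.

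Section 2 describes the testing problem. Sections 3 and 4 state the results for the estimators and the tests, and Section 5 discusses their scope. The theorems are proved in Section S.1 and the two supporting lemmas in Section S.2.

## 2. Testing Setup

We observe
$$
y_i=\max\{\mathbf x_i'\beta^*+\sigma^*Z_i,\,0\},\qquad i=1,\dots,n,
$$
where the $Z_i$ are independent standard normal variables and the vectors $\mathbf x_i=(1,x_{i1},\dots,x_{ip})'$ are fixed. Given $\mathcal M\subseteq\{0,\dots,p\}$ of size $m$, we test
$$
\mathrm H_0:\ \mathbf C\beta^*_{\mathcal M}=\mathbf t,
$$
where $\mathbf C\in\mathbb R^{r\times m}$ has rank $r\ge1$. By adding a zero column to $\mathbf C$ if necessary, we may take $0\in\mathcal M$. Put $\mathcal S=\{j\notin\mathcal M:\beta_j^*\ne0\}$ and $s=|\mathcal S|$. All of these quantities may depend on $n$.

## 3. Partial Penalized Tobit Regression

### 3.1 Tobit likelihood

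Following Olsen (1978), set $\delta=\beta/\sigma$, $\gamma=1/\sigma>0$ and $\theta=(\delta',\gamma)'$, with $\gamma$ in position $p+1$. Up to a term free of $\theta$, observation $i$ has log-likelihood
$$
l_i(\theta)=d_i\{\log\gamma-\tfrac12(\gamma y_i-\mathbf x_i'\delta)^2\}+(1-d_i)\log\Phi(-\mathbf x_i'\delta),
$$
where $d_i=\mathbb 1\{y_i>0\}$ and $\Phi$ is the standard normal distribution function, with density $\phi$. Let $\ell_n=-n^{-1}\sum_i l_i$.

Write $g=\phi/\Phi$ and $h(v)=-g'(v)=g(v)\{v+g(v)\}$. The function $h$ is smooth, and it is positive because $v\Phi(v)+\phi(v)=\int_{-\infty}^v\Phi>0$. With $\mathbf z_i=(\mathbf x_i',-y_i)'$ and $\mathbf e$ the last coordinate vector, differentiation gives
$$
-\nabla^2l_i(\theta)=w_i(\theta)\,\mathbf z_i\mathbf z_i'+d_i\gamma^{-2}\mathbf e\mathbf e',
\qquad w_i(\theta)=d_i+(1-d_i)h(-\mathbf x_i'\delta).
\tag{3.1}
$$
In particular, $\ell_n$ is convex.

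### 3.2 Partial penalized Tobit estimators

Let $p_\lambda$ be nondecreasing and concave on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $p_\lambda'(0+)\ge\rho_0\lambda$ for a constant $\rho_0>0$. This covers every penalty allowed by Jacobson and Zou (2025), including SCAD and MCP. Define
$$
Q_n(\theta)=\ell_n(\theta)+\sum_{j\notin\mathcal M}p_{\lambda_n}(|\delta_j|).
$$
The *full problem* is to minimize $Q_n$. The *reduced problem* is to minimize it subject to $\mathbf C^*\theta_{\mathcal M'}=0$, where $\mathbf C^*=[\mathbf C,\,-\mathbf t]$ and $\mathcal M'=\mathcal M\cup\{p+1\}$. This constraint is $\mathrm H_0$ in the new parameters.

#### 3.2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, and $v_+=\max\{v,0\}$. Vector remainders are measured in $\|\cdot\|$. The letter $K$ denotes a positive constant that does not depend on $n$ and may change between appearances.

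The active set $\mathcal A=\mathcal M\cup\mathcal S\cup\{p+1\}$, listed in that order, has $k=s+m+1$ elements. Note that $k-r\ge1$. Define
$$
\Sigma=\mathrm E\,\nabla^2_{\mathcal A}\ell_n(\theta^*),\qquad
\widetilde{\mathbf C}=[\mathbf C,\ \mathbf 0_{r\times s},\ -\mathbf t],\qquad
\Psi=\widetilde{\mathbf C}\Sigma^{-1}\widetilde{\mathbf C}'.
$$

#### 3.2.2 Assumptions

Let $\Delta_n=\min_{j\in\mathcal S}|\delta_j^*|/2$. Conditions involving $\Delta_n$ are void when $\mathcal S$ is empty.

**(B1)** $\mathbf C\beta^*_{\mathcal M}=\mathbf t+\mathbf h_n$ with $n\|\mathbf h_n\|^2=O(k-r)$, and $\|(\mathbf C\mathbf C')^{-1}\|=O(1)$.

**(B2)** $\max\{k,\log p\}=o(n\lambda_n^2)$, $\lambda_n=o(\Delta_n)$ and $p'_{\lambda_n}(\Delta_n)=o\{(nk)^{-1/2}\}$.

**(B3)** $\sigma^*$ and the eigenvalues of $\Sigma$ are bounded away from zero and infinity.

**(B4)** $\max_{i,j}|x_{ij}|=O(1)$ and $\max_i|\mathbf x_i'\delta^*|=O(1)$.

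Conditions (B1), (B2) and (B4) follow directly from conditions (A1), (A2) and (A4) of Jacobson and Zou (2025). To obtain (B3), note that their (A3) bounds the eigenvalues of
$$
\bar H=n^{-1}\sum_i\mathrm E\{w_i(\theta^*)\,\mathbf z_{i,\mathcal A}\mathbf z_{i,\mathcal A}'\}
$$
away from zero and infinity. The last diagonal entry of $\bar H$ is $\sigma^{*2}n^{-1}\sum_i\mathrm E(\mathbf x_i'\delta^*+Z_i)_+^2$, so (B4) gives the bounds on $\sigma^*$. The bounds on $\Sigma$ follow because $\bar H\preceq\Sigma\preceq\bar H+\sigma^{*2}I$ by (3.1).

Their growth condition $(s+m)^3\log(s+m)=o(n)$ implies $k^3=o(n)$. The theorems below therefore contain theirs.

#### 3.2.3 Asymptotic results for the estimators

The results involve a standardized score, an orthogonal projection of rank $r$, and a shift in the range of that projection:
$$
\xi=-\sqrt n\,\Sigma^{-1/2}\nabla_{\mathcal A}\ell_n(\theta^*),\qquad
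P=\Sigma^{-1/2}\widetilde{\mathbf C}'\Psi^{-1}\widetilde{\mathbf C}\Sigma^{-1/2},\qquad
b=\sqrt n\,\gamma^*\Sigma^{-1/2}\widetilde{\mathbf C}'\Psi^{-1}\mathbf h_n .
$$

**Theorem 1.** *Assume* (B1)–(B4) *and $k^3=o(n)$. There are $\hat\theta_a$ and $\hat\theta_0$ which, with probability tending to one, vanish outside $\mathcal A$ and are local solutions of the full and reduced problems, respectively. They satisfy*
$$
\|\hat\theta_a-\theta^*\|=O_p\big(\sqrt{k/n}\big),\qquad
\|\hat\theta_0-\theta^*\|=O_p\big(\sqrt{(k-r)/n}\big),
$$
*and*
$$
\begin{aligned}
\sqrt n(\hat\theta_{a,\mathcal A}-\theta^*_{\mathcal A})&=\Sigma^{-1/2}\xi+o_p(1),\\
\sqrt n(\hat\theta_{0,\mathcal A}-\theta^*_{\mathcal A})&=\Sigma^{-1/2}\{(I-P)\xi-b\}+o_p(1).
\end{aligned}
\tag{3.2}
$$

These are expansions (3.5) and (3.6) of Jacobson and Zou (2025). Indeed, $b=\sqrt n\gamma^*P\Sigma^{1/2}v$ whenever $\widetilde{\mathbf C}v=\mathbf h_n$, and their formula takes $v$ to be $\mathbf C'(\mathbf C\mathbf C')^{-1}\mathbf h_n$ padded with zeros.

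## 4. Partial Penalized Tobit Tests

### 4.1 Test statistics

Let $\hat{\mathcal A}_a$ be the union of $\mathcal M'$ and the support of $\hat\theta_a$, and put $\hat J_a=\nabla^2_{\hat{\mathcal A}_a}\ell_n(\hat\theta_a)$. Define $\hat{\mathcal A}_0$ and $\hat J_0$ from $\hat\theta_0$ in the same way. The Wald, score and likelihood ratio statistics are
$$
\begin{aligned}
T_W&=n(\mathbf C^*\hat\theta_{a,\mathcal M'})'\big\{\mathbf C^*[\hat J_a^{-1}]_{\mathcal M',\mathcal M'}\mathbf C^{*\prime}\big\}^{-1}\mathbf C^*\hat\theta_{a,\mathcal M'},\\
T_S&=n\,\nabla_{\hat{\mathcal A}_0}\ell_n(\hat\theta_0)'\,\hat J_0^{-1}\,\nabla_{\hat{\mathcal A}_0}\ell_n(\hat\theta_0),\\
T_L&=2n\{\ell_n(\hat\theta_0)-\ell_n(\hat\theta_a)\}.
\end{aligned}
$$
The proof shows that the inverses exist with probability tending to one. Elsewhere the statistics may be defined arbitrarily.

### 4.2 Approximate distributions of the test statistics

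Let $\chi^2(r,\nu)$ denote a chi-square variable with $r$ degrees of freedom and noncentrality $\nu$.

**Theorem 2.** *Assume* (B1)–(B4) *and $k^3=o(n)$, and let $\hat\theta_a,\hat\theta_0$ be any pair with the properties in Theorem 1. Put $\nu_n=n\gamma^{*2}\mathbf h_n'\Psi^{-1}\mathbf h_n$. Then, for each $T\in\{T_W,T_S,T_L\}$,*
$$
\sup_{x\in\mathbb R}\big|\Pr(T\le x)-\Pr\{\chi^2(r,\nu_n)\le x\}\big|\to0 .
$$

Since the approximation is uniform in $x$, it applies at the upper $\alpha$ quantile $\chi^2_\alpha(r)$ of the central distribution even when $r$ diverges. This gives the size and power of the tests.

**Corollary 1.** *In the setting of Theorem 2, fix $\alpha\in(0,1)$. For each of the three statistics,*
$$
\Pr\{T>\chi^2_\alpha(r)\}-\Pr\{\chi^2(r,\nu_n)>\chi^2_\alpha(r)\}\to0 .
$$
*Under $\mathrm H_0$ the rejection probability tends to $\alpha$. The difference between the distribution functions of any two of the statistics tends to zero uniformly.*

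## 5. Concluding Remarks

The proof removes the logarithm from the original growth condition. It does not use the local concavity condition $\lambda_n\kappa_0=o(1)$ in (A2), the last three conditions in (A3), or the separate restriction (A5) on $p$. Apart from convexity of the loss, the Tobit likelihood enters only through Lemma 1.

As in the original paper, the results concern suitable local solutions, and they do not say that a particular algorithm finds them. We also make no claim that $k^3=o(n)$ is necessary.

## Supplementary Material

### S.1 Proofs of the theorems

Throughout, (B1)–(B4) hold, $k^3=o(n)$, and $n$ is large.

#### S.1.1 Standardized coordinates

For $u\in\mathbb R^k$, let $\theta(u)$ vanish outside $\mathcal A$ and satisfy $\theta(u)_{\mathcal A}=\theta^*_{\mathcal A}+(n\Sigma)^{-1/2}u$. Put
$$
F(u)=n\ell_n(\theta(u)),\qquad G(u)=nQ_n(\theta(u)),
$$
so that $\nabla F(0)=-\xi$. We work on the ball $B=\{u:\|u\|\le R\}$, where the nonrandom radius satisfies
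$$
\sqrt k=o(R),\qquad R^2\sqrt{k/n}\to0,\qquad R/\sqrt n=o(\lambda_n).
\tag{S.1}
$$
For example, take $R=\sqrt k\,\min\{n/k^3,\ n\lambda_n^2/k\}^{1/8}$. On $B$ we have $\|\theta(u)-\theta^*\|\le KR/\sqrt n$, which is both $o(1)$ and $o(\Delta_n)$. Hence
$$
\gamma>\gamma^*/2\quad\text{and}\quad|\delta_j|>\Delta_n\ \ (j\in\mathcal S)\qquad\text{at every }\theta(u),\ u\in B.
\tag{S.2}
$$

Since $\widetilde{\mathbf C}\theta^*_{\mathcal A}=\gamma^*\mathbf h_n$, we have $Pu+b=\sqrt n\,\Sigma^{-1/2}\widetilde{\mathbf C}'\Psi^{-1}\widetilde{\mathbf C}\theta(u)_{\mathcal A}$, and therefore
$$
\|Pu+b\|^2=n\{\widetilde{\mathbf C}\theta(u)_{\mathcal A}\}'\Psi^{-1}\{\widetilde{\mathbf C}\theta(u)_{\mathcal A}\}.
\tag{S.3}
$$
Thus the full and reduced problems correspond to the affine spaces $V_a=\mathbb R^k$ and $V_0=\{u:Pu+b=0\}$. The orthogonal projections of $\xi$ onto these spaces are
$$
\pi_a=\xi,\qquad \pi_0=(I-P)\xi-b .
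$$

We use two lemmas, both proved in Section S.2.

**Lemma 1.**

(a) *The score $\xi$ is a sum of independent centered vectors $\xi_1,\dots,\xi_n$, with $\operatorname{Var}(\xi)=I$ and $\sum_i\mathrm E\|\xi_i\|^3\to0$.*

(b) *The quantity $\epsilon=\sup_{u\in B}\|\nabla^2F(u)-I\|$ satisfies $\epsilon R=o_p(1)$. Consequently,*
$$
\sup_{u\in B}\|\nabla F(u)-(u-\xi)\|\le\epsilon R=o_p(1).
\tag{S.4}
$$

(c) $\displaystyle\sup_{u\in B}\max_{j\notin\mathcal A}|\partial_j\ell_n(\theta(u))|=o_p(\lambda_n)$.

**Lemma 2.** *Let $\xi$ have the properties in Lemma 1(a), and let $U\ge0$ satisfy $U^2\sim\chi^2(r,\|b\|^2)$. If $W=\|P\xi+b\|+o_p(1)$, then $\sup_x|\Pr(W\le x)-\Pr(U\le x)|\to0$.*

By (B3), $\Psi\succeq\widetilde{\mathbf C}\widetilde{\mathbf C}'/K\succeq\mathbf C\mathbf C'/K$. Hence (B1) gives $\|b\|^2=\nu_n=O(k-r)$, and Lemma 1(a) gives
$$
\mathrm E\|\pi_a\|^2=k,\qquad \mathrm E\|\pi_0\|^2=k-r+\nu_n=O(k-r).
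\tag{S.5}
$$

#### S.1.2 Proof of Theorem 1

We treat both problems together, writing $(V,\pi)$ for either $(V_a,\pi_a)$ or $(V_0,\pi_0)$.

By (S.2), $G$ is continuously differentiable on $B$. Since $p'_{\lambda_n}$ is nonnegative and nonincreasing, $\|\nabla G-\nabla F\|\le K\sqrt{ns}\,p'_{\lambda_n}(\Delta_n)=o(1)$ there. Together with (S.4), this gives
$$
\eta:=\sup_{u\in B}\|\nabla G(u)-(u-\xi)\|=o_p(1).
$$
By (S.1) and (S.5), the event $\|\pi\|+\eta<R$ has probability tending to one. On this event, let $\hat u$ minimize $G$ over the compact convex set $V\cap B$, which contains $\pi$. (Break ties lexicographically, and set $\hat u=0$ off the event.)

Moving from $\hat u$ toward $\pi$ cannot decrease $G$, and $\pi-\xi$ is orthogonal to $\pi-\hat u$. Therefore
$$
0\le\nabla G(\hat u)'(\pi-\hat u)\le(\hat u-\xi)'(\pi-\hat u)+\eta\|\pi-\hat u\|
=-\|\pi-\hat u\|^2+\eta\|\pi-\hat u\| .
$$
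So $\|\hat u-\pi\|\le\eta$, and $\hat u$ lies in the interior of $B$. For $\hat\theta=\theta(\hat u)$, the expansion (3.2) follows from (B3), and the rate follows from (S.5).

It remains to show that $\hat\theta$ is a local solution in all $p+2$ coordinates. Let $\theta$ be feasible and close to $\hat\theta$, and obtain $\bar\theta$ by setting its coordinates outside $\mathcal A$ to zero. The constraint does not involve those coordinates, so $\bar\theta=\theta(u)$ for some $u\in V\cap B$. Hence $Q_n(\bar\theta)\ge Q_n(\hat\theta)$. Convexity of $\ell_n$ and concavity of the penalty give
$$
Q_n(\theta)-Q_n(\bar\theta)\ge\sum_{j\notin\mathcal A:\ \delta_j\ne0}\big\{p'_{\lambda_n}(|\delta_j|)-|\partial_j\ell_n(\bar\theta)|\big\}\,|\delta_j| .
$$
For $\theta$ close enough to $\hat\theta$, each penalty derivative in this sum is at least $\rho_0\lambda_n/2$. With probability tending to one, the supremum in Lemma 1(c) is smaller than $\rho_0\lambda_n/2$. The sum is then nonnegative, and $Q_n(\theta)\ge Q_n(\hat\theta)$. ∎

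#### S.1.3 Proof of Theorem 2

By the properties in Theorem 1, with probability tending to one we can write $\hat\theta_a=\theta(\hat u_a)$ and $\hat\theta_0=\theta(\hat u_0)$, where
$$
\hat u_a=\xi+o_p(1),\qquad \hat u_0=\pi_0+o_p(1).
$$
With probability tending to one, we also have $\hat u_a,\hat u_0\in B$ and $\epsilon<1/2$. We work on this event, where (S.2) gives $\hat{\mathcal A}_a=\hat{\mathcal A}_0=\mathcal A$.

Let $D=\|\xi-\pi_0\|=\|P\xi+b\|$. By (S.5), $D=O_p(\sqrt k)$, so $\epsilon D=o_p(1)$. We claim that each statistic satisfies
$$
\sqrt{T_+}=D+o_p(1).
\tag{S.6}
$$

*Wald.* We have $(1-\epsilon)\Sigma\preceq\hat J_a\preceq(1+\epsilon)\Sigma$. Since inversion reverses the order,
$$
(1-\epsilon)\Psi^{-1}\preceq(\widetilde{\mathbf C}\hat J_a^{-1}\widetilde{\mathbf C}')^{-1}\preceq(1+\epsilon)\Psi^{-1}.
$$
By (S.3), $\sqrt{T_W}=\{1+O(\epsilon)\}\|P\hat u_a+b\|=D+o_p(1)$.

*Score.* The chain rule gives $T_S=\nabla F(\hat u_0)'\{\nabla^2F(\hat u_0)\}^{-1}\nabla F(\hat u_0)$, and (S.4) gives $\nabla F(\hat u_0)=\pi_0-\xi+o_p(1)$. Hence $\sqrt{T_S}=\{1+O(\epsilon)\}\|\nabla F(\hat u_0)\|=D+o_p(1)$.

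*Likelihood ratio.* By (S.4), the function $F(u)-\|u-\xi\|^2/2$ is Lipschitz on $B$ with constant $\epsilon R=o_p(1)$. Thus
$$
T_L=2\{F(\hat u_0)-F(\hat u_a)\}=\|\hat u_0-\xi\|^2-\|\hat u_a-\xi\|^2+o_p(1)\,\|\hat u_0-\hat u_a\| .
$$
The three norms are $D+o_p(1)$, $o_p(1)$ and $D+o_p(1)$. Completing the square gives $T_L=\{D+o_p(1)\}^2+o_p(1)$. Since $v\mapsto\sqrt{v_+}$ is uniformly continuous, (S.6) follows.

Now apply Lemma 2 with $W=\sqrt{T_+}$, recalling that $\|b\|^2=\nu_n$. For $x\ge0$ we have $\{T\le x\}=\{W\le\sqrt x\}$, which gives the result uniformly over such $x$. For $x<0$, use $\Pr(T\le x)\le\Pr(T\le0)\to0$. ∎

### S.2 Proofs of the supporting lemmas

#### S.2.1 Proof of Lemma 1

Differentiating $l_i$ at the true parameter gives
$$
\nabla l_i(\theta^*)=\psi_i\mathbf z_i+d_i\sigma^*\mathbf e,\qquad
\psi_i=d_iZ_i-(1-d_i)g(-\mathbf x_i'\delta^*)=\mathrm E(Z_i\mid y_i).
$$
The last equality holds because a positive $y_i$ determines $Z_i$, while $\mathrm E(Z_i\mid Z_i\le v)=-g(v)$. By (B3), (B4) and (3.1), every entry of $\nabla l_i(\theta^*)$ and of $\nabla^2l_i(\theta^*)$ is at most $K(1+Z_i^2)$ in absolute value.

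**(a)** Take $\xi_i=(n\Sigma)^{-1/2}\nabla_{\mathcal A}l_i(\theta^*)$. The function $\exp l_i(\theta)$ is the density of $y_i$ with respect to a measure that does not depend on $\theta$. Its Gaussian tails allow us to differentiate $\int\exp l_i(\theta)=1$ twice under the integral. This gives the usual identities $\mathrm E\nabla l_i(\theta^*)=0$ and $\operatorname{Var}\nabla l_i(\theta^*)=-\mathrm E\nabla^2l_i(\theta^*)$. Hence $\mathrm E\xi_i=0$ and $\operatorname{Var}(\xi)=I$. Finally, $\|\xi_i\|\le K\sqrt{k/n}\,(1+Z_i^2)$, so
$$
\sum_i\mathrm E\|\xi_i\|^3\le K\sqrt{k^3/n}\to0 .
$$

**(b)** Each of the $k^2$ entries of $\nabla^2_{\mathcal A}\ell_n(\theta^*)-\Sigma$ has mean zero and variance at most $K/n$. Bounding the spectral norm by the Frobenius norm and using (B3), we get
$$
\|\nabla^2F(0)-I\|=O_p(k/\sqrt n).
$$

Put $\omega=R\sqrt{k/n}$, which tends to zero. As $\theta$ moves from $\theta^*$ to $\theta(u)$ with $u\in B$, the numbers $\gamma$ and $\mathbf x_i'\delta$ change by at most $K\omega$, because $\|\mathbf x_{i,\mathcal M\cup\mathcal S}\|\le K\sqrt k$. They therefore stay in fixed compact subsets of $(0,\infty)$ and $\mathbb R$, on which $\log\gamma$ and $\log h$ are Lipschitz.

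It follows that the weights $w_i(\theta)$ and $\gamma^{-2}$ in (3.1) are bounded and change by factors between $1-K\omega$ and $1+K\omega$. They multiply positive semidefinite matrices, so
$$
(1-K\omega)\nabla^2F(0)\preceq\nabla^2F(u)\preceq(1+K\omega)\nabla^2F(0),\qquad u\in B.
$$
Thus $\epsilon=O_p(k/\sqrt n+\omega)=O_p(\omega)$, and $R\omega\to0$ by (S.1). Integrating $\nabla^2F-I$ along the segment from $0$ to $u$ gives (S.4).

**(c)** For $j\notin\mathcal A$ we have $\partial_j\ell_n(\theta^*)=-n^{-1}\sum_ix_{ij}\psi_i$. By conditional Jensen, $\mathrm E\exp(v\psi_i)\le\mathrm E\exp(vZ_i)=\exp(v^2/2)$ for every real $v$. The exponential Markov inequality, a union bound and (B2) give, for each fixed $c>0$,
$$
\Pr\Big\{\max_{j\notin\mathcal A}|\partial_j\ell_n(\theta^*)|>c\lambda_n\Big\}\le2p\exp(-c^2n\lambda_n^2/K)\to0 .
$$

Now fix $u\in B$ and $j\notin\mathcal A$, and put $v=\theta(u)-\theta^*$. By the mean value theorem,
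$$
\partial_j\ell_n(\theta(u))-\partial_j\ell_n(\theta^*)=(Jv)_j,
$$
where $J=\nabla^2\ell_n(\theta(\bar u))$ for some $\bar u\in B$. The matrix $J$ is positive semidefinite, and $J_{jj}=n^{-1}\sum_iw_i(\theta(\bar u))x_{ij}^2\le K$. By Cauchy–Schwarz,
$$
(Jv)_j^2\le J_{jj}\,v'Jv=J_{jj}\,\frac{u'\nabla^2F(\bar u)u}{n}\le\frac{K(1+\epsilon)R^2}{n}.
$$
This bound does not depend on $u$ or $j$, and it is $o_p(\lambda_n^2)$ by (S.1). ∎

#### S.2.2 Proof of Lemma 2

Take independent vectors $\zeta_i\sim N(0,\operatorname{Var}\xi_i)$, independent of the $\xi_i$. Their sum $\zeta$ is standard normal, so we may take $U=\|P\zeta+b\|$. The Gaussian moment bound $\mathrm E\|\zeta_i\|^4\le3(\mathrm E\|\zeta_i\|^2)^2$ and Jensen's inequality give $\mathrm E\|\zeta_i\|^3\le3\,\mathrm E\|\xi_i\|^3$.

*The density of $U$ is at most 2.* A noncentral chi-square law is a Poisson mixture of central ones, so it suffices to bound the densities $q(v)\propto v^{j-1}e^{-v^2/2}$ on $[0,\infty)$ for integers $j\ge1$. At the mode $v_0=\sqrt{j-1}$ we have $(\log q)'=0$, and to its right $(\log q)''\ge-2$. Hence
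$$
1\ge\int_0^\infty q(v_0+v)\,dv\ge q(v_0)\int_0^\infty e^{-v^2}dv\ge q(v_0)/2 .
$$

*Replacement.* Fix $\tau>0$ and a smooth function $\varphi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[\tau,\infty)$. Define
$$
N(u)=(\tau^2+\|Pu+b\|^2)^{1/2},\qquad f_x(u)=\varphi(N(u)-x).
$$
Along any line, $N(u+tv)=\{a^2+(c+t\|Pv\|)^2\}^{1/2}$ for some $a\ge\tau$ and $c\in\mathbb R$. The first three derivatives of $t\mapsto(a^2+t^2)^{1/2}$ are bounded by $1$, $1/\tau$ and $3/\tau^2$. Therefore
$$
\Big|\frac{d^j}{dt^j}f_x(u+tv)\Big|\le K_\tau\|v\|^j,\qquad j=1,2,3,
$$
where $K_\tau$ depends only on $\tau$ and $\varphi$.

Let $Y_i=\sum_{j<i}\zeta_j+\sum_{j>i}\xi_j$, and expand $f_x(Y_i+\xi_i)$ and $f_x(Y_i+\zeta_i)$ about $Y_i$. The terms of order at most two have equal expectations, because $\xi_i$ and $\zeta_i$ are independent of $Y_i$ and have the same mean and covariance. Summing the third-order remainders over $i$ gives
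$$
\sup_x|\mathrm Ef_x(\xi)-\mathrm Ef_x(\zeta)|\le K_\tau\sum_i\mathrm E\|\xi_i\|^3\to0 .
\tag{S.7}
$$

*Removing the smoothing.* We have $0\le N(u)-\|Pu+b\|\le\tau$. On the event $\big|W-\|P\xi+b\|\big|\le\tau$, whose probability tends to one, it follows that
$$
f_{x-2\tau}(\xi)\le\mathbb 1\{W\le x\}\le f_{x+2\tau}(\xi)\qquad\text{for all }x.
$$
Likewise, $f_{x-2\tau}(\zeta)\ge\mathbb 1\{U\le x-3\tau\}$ and $f_{x+2\tau}(\zeta)\le\mathbb 1\{U\le x+3\tau\}$. Taking expectations and using (S.7), we obtain, uniformly in $x$,
$$
\Pr(U\le x-3\tau)-o(1)\le\Pr(W\le x)\le\Pr(U\le x+3\tau)+o(1).
$$
By the density bound, $\limsup_n\sup_x|\Pr(W\le x)-\Pr(U\le x)|\le6\tau$. Since $\tau$ was arbitrary, the lemma follows. ∎
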